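# Private Top-k Pattern Mining from One Application of the Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar, Laxman, Smith and Thakurta showed that an approximate list of the k most frequent patterns in n records can be released with ε-differential privacy, using Laplace noise of scale Θ(k/εn) however many patterns there are. We prove this by applying the Laplace mechanism to 2k numbers, for each fixed candidate list. The proof covers the patterns, their order and their reported frequencies together, with no coupling and no composition theorem. We also prove the accompanying utility bounds. Their joint confidence 1 − ρ holds for suitable absolute noise constants if the logarithm in the selection error is taken to base 2. With the natural logarithm and the original constants we obtain 1 − 3ρ/2, and show that 1 − ρ fails.

## 1. Top-k frequent pattern mining

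Frequent pattern mining (FPM) asks which patterns, such as combinations of diagnoses, occur most often in a collection of records. An exact answer can expose an individual, since the counts that move when a record changes reveal its contents.

**Notation.**

- U is a finite universe of N patterns, and 1 ≤ k ≤ N.
- T is a data set of n records.
- $f_i(T)$ is the fraction of records that contain pattern i.
- $q_k(T)$ is the k-th largest of these frequencies.

The score perturbation-based algorithm of [BLST10] adds noise to a score for every pattern, keeps the best k patterns, and reports their frequencies with fresh noise. Its main theorem is that noise proportional to k, rather than N, makes the output private. We follow the statements in the talk [Tha].

## 2. This work

Fix a candidate list of k patterns, and fix the noise of all the other patterns. Whether this list is output now depends only on k *margins*, the amounts by which its members lead the best outsider. Each margin is a low-sensitivity function of the data plus independent Laplace noise. The reported frequencies have the same form, so the fact that protects the frequencies also protects the selection.

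- Section 7 turns this observation into a proof of privacy with the original constants.
- Section 8 proves utility by a union bound.
- The appendix settles the exact confidence level in the utility statement. The privacy proof does not depend on it.

We do not treat running time or the second, sampling-based algorithm of [BLST10].

## 3. Differential privacy

Two data sets of size n are *neighbors* if they differ in at most one record. A randomized algorithm $\mathcal A$ is *ε-differentially private* [DMNS06] if

$$\Pr[\mathcal A(T)\in\mathcal O]\le e^{\epsilon}\Pr[\mathcal A(T')\in\mathcal O]\tag{1}$$

for all neighbors T, T′ and all events $\mathcal O$. A real function g has *sensitivity* Δ if $|g(T)-g(T')|\le\Delta$ for all neighbors. The distribution Lap(b) has density $e^{-|x|/b}/(2b)$. For t ≥ 0, each of its tails beyond ±t has mass $\frac12e^{-t/b}$.

We use two standard facts.

**Fact 1 (Laplace mechanism [DMNS06]).** *Let $g_1,\dots,g_d$ have sensitivities $\Delta_1,\dots,\Delta_d$, and let $V_r\sim\mathrm{Lap}(b_r)$ be independent. Then $T\mapsto(g_r(T)+V_r)_{r\le d}$ is $(\sum_r\Delta_r/b_r)$-differentially private.*

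*Proof.* At any point x, the ratio of the output densities for T and T′ is

$$\exp\sum_r\frac{|x_r-g_r(T')|-|x_r-g_r(T)|}{b_r}\le\exp\sum_r\frac{\Delta_r}{b_r}.\qquad\blacksquare$$

**Fact 2.** *The r-th largest of finitely many functions of sensitivity Δ has sensitivity Δ. In particular, so does their maximum.*

*Proof.* If no entry of a list rises by more than Δ, neither does its r-th largest value. Apply this in both directions. ∎

## 4. Related work

Several proofs have appeared since [BLST10].

- **Translation [DSZ15, Lemma 5.1], [QSZ21, Theorem 2.1].** This is the shortest earlier proof we know. One translates the set of noise vectors that select a given unordered set, checks that the translate selects the same set on the neighboring data, and bounds the change in probability.
- **Randomness alignment [DWZK19].** One constructs a map on noise vectors that preserves the winners, their order and their gaps. One then checks that it is acyclic, bounds its cost, and invokes a general alignment lemma.
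- **Tail ratios [SL22].** One integrates over the best losing score and compares products of tail probabilities, using monotonicity and shift invariance. This also covers other noise distributions.

To reach the theorem of [BLST10], each route needs three components: its own probability comparison for the selection, Fact 1 for the frequencies, and adaptive composition to join them. Our proof keeps only Fact 1. Its other input, Fact 2, is needed anyway for the truncated scores of [BLST10]. The translation proof is already short, so the gain over it lies in the number of ingredients more than in the number of lines. We also obtain the ranked list with no extra step.

The underlying ideas have clear precedents.

- Fixing the losers' noise is the device used for Report Noisy Max and the sparse vector technique in [DR14].
- Checking privacy one output at a time is made into a proof principle in [BGG+16].
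- For k = 1, [ZW22] and [KRW24] bound the privacy loss by way of an additive-noise mechanism with doubled sensitivity.
- The closest work is [DWZK19], whose alignment moves each winner's noise by exactly the change in the margin used below.

Our contribution is to treat the margins and frequencies together as the input to Fact 1, so that no map has to be constructed or verified. The union bound in Section 8 is standard.

## 5. Approximate utility for FPM

As in [BLST10], an output is *(γ, η)-useful* when it has three properties.

- *Soundness:* it omits every pattern with $f_i<q_k-\gamma$.
- *Completeness:* it includes every pattern with $f_i>q_k+\gamma$.
- *Precision:* each reported frequency has error at most η.

## 6. Score perturbation-based algorithm

The parameters are λ, μ, γ > 0. The scores are either the frequencies or their truncations:

$$s_i=f_i\qquad\text{or}\qquad s_i=\max(f_i,\;q_k-\gamma).$$

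Truncation is what permits the fast implementation in [BLST10]. All our results hold for both choices. Frequencies have sensitivity 1/n, so by Fact 2 the same is true of $q_k$ and of the scores.

1. Draw independent $Z_i\sim\mathrm{Lap}(\lambda)$ for i ∈ U, and $W_1,\dots,W_k\sim\mathrm{Lap}(\mu)$.
2. Let $i_1,\dots,i_k$ be the patterns with the largest noisy scores $s_i(T)+Z_i$, in decreasing order.
3. Output $(i_1,\dots,i_k)$ and the values $f_{i_r}(T)+W_r$.

Ties have probability zero and are ignored. The talk gives the noise scale as Θ(k/εn). The original constants (see [LQSC12, §3]) are

$$\lambda=\frac{4k}{\epsilon n},\qquad\mu=\frac{2k}{\epsilon n}.\tag{2}$$

## 7. Analysis (Privacy)

**Theorem 1 (Privacy).** *The algorithm is ε-differentially private whenever*

$$\frac{2k}{n\lambda}+\frac{k}{n\mu}\le\epsilon.\tag{3}$$

*In particular, this holds for the scales (2).*

Applying Fact 1 to all N scores would require noise proportional to N. We apply it to 2k numbers instead.

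*Proof.* Fix a list $L=(i_1,\dots,i_k)$ of distinct patterns, and condition on $(Z_j)_{j\notin L}$. Then

$$M(T)=\max_{j\notin L}\big(s_j(T)+Z_j\big)$$

is a function of T alone, with sensitivity 1/n by Fact 2. For r = 1, …, k put

$$X_r=\big(s_{i_r}(T)-M(T)\big)+Z_{i_r},\qquad Y_r=f_{i_r}(T)+W_r.$$

This is the Laplace mechanism for k functions of sensitivity 2/n and k functions of sensitivity 1/n. By Fact 1 and (3), the map T ↦ (X, Y) is ε-differentially private.

For measurable $B\subseteq\mathbb R^k$, the algorithm's output lies in {L} × B exactly when

$$X_1>X_2>\dots>X_k>0\quad\text{and}\quad Y\in B.$$

So (1) holds for the event {L} × B, conditionally on $(Z_j)_{j\notin L}$. The law of that noise does not depend on T, so averaging removes the conditioning. Every event is a finite disjoint union of events {L} × B, and adding their inequalities gives (1). ∎

In the degenerate case k = N, take M = 0 and drop the condition "> 0".

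The list L is fixed in advance, and we never condition on its being selected. This is why the 2k remaining noise variables are still independent and Laplace. Summing over the many lists costs nothing because (1) has no additive term.

## 8. Analysis (Performance)

**Theorem 2 (Utility).** *For every data set and all λ, μ, γ, η > 0:*

- *the output is sound and complete except with probability at most $\frac N2e^{-\gamma/(2\lambda)}$;*
- *it is precise except with probability at most $ke^{-\eta/\mu}$.*

*Proof.* Let A be a set of k most frequent patterns. Except with probability at most $\frac N2e^{-\gamma/(2\lambda)}$, we have $Z_i>-\gamma/2$ for all i ∈ A and $Z_j<\gamma/2$ for all j ∉ A. Suppose this happens. Then all noisy scores in A exceed $q_k-\gamma/2$, and all noisy scores outside A are below $q_k+\gamma/2$.

- If $f_j<q_k-\gamma$, then j ∉ A and $s_j\le q_k-\gamma$. Its noisy score is below $q_k-\gamma/2$, so it loses to all k members of A and is omitted.
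- If $f_i>q_k+\gamma$, then i ∈ A. Its noisy score exceeds $q_k+\gamma/2$, so it beats all N − k patterns outside A and is included.

Precision fails exactly when some $|W_r|>\eta$, which has probability at most $ke^{-\eta/\mu}$. ∎

For 0 < ρ < 1, the talk takes

$$\gamma=\frac{8k}{\epsilon n}\log\frac N\rho,\qquad\eta=\frac{2k}{\epsilon n}\ln\frac k\rho.\tag{4}$$

With the scales (2) and log = ln, the two failure bounds are ρ/2 and ρ. Thus each guarantee holds with probability at least 1 − ρ, and they hold together with probability at least 1 − 3ρ/2.

The talk states joint confidence 1 − ρ, without specifying the noise constants or the base of "log". The appendix proves this exact statement for base 2. It also shows that, for base e, no absolute noise constants satisfying (3) achieve it.

**Take away.** The size of the universe does not enter the privacy loss, and it enters the error only logarithmically.

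## 9. Conclusion

- For a fixed candidate list and fixed outside noise, the event that the algorithm outputs this list, with frequencies in a given set, is a fixed test on a 2k-dimensional Laplace mechanism. Privacy follows directly.
- Utility follows from one tail bound per noise variable.
- **Open problem.** Under (ε, δ)-differential privacy, noise growing like √k suffices for the unordered set, up to logarithmic factors [QSZ21]. Summing over lists would accumulate the additive term δ. Is there an equally short reduction in that setting?

## References

[BGG+16] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu and P.-Y. Strub. Proving differential privacy via probabilistic couplings. In *LICS*, 2016.

[BLST10] R. Bhaskar, S. Laxman, A. Smith and A. Thakurta. Discovering frequent patterns in sensitive data. In *KDD*, 2010.

[DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

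[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[DSZ15] C. Dwork, W. Su and L. Zhang. Private false discovery rate control. arXiv:1511.03803, 2015.

[DWZK19] Z. Ding, Y. Wang, D. Zhang and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

[KRW24] A. Koskela, R. Redberg and Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.

[LQSC12] N. Li, W. Qardaji, D. Su and J. Cao. PrivBasis: Frequent itemset mining with differential privacy. *PVLDB*, 5(11), 2012.

[QSZ21] G. Qiao, W. J. Su and L. Zhang. Oneshot differentially private top-k selection. In *ICML*, 2021.

[SL22] M. Shekelyan and G. Loukides. Differentially private top-k selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.

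[Tha] A. Guha Thakurta. Discovering frequent patterns in sensitive data. Talk slides on [BLST10].

[ZW22] Y. Zhu and Y.-X. Wang. Adaptive private-k-selection with adaptive k and application to multi-label PATE. In *AISTATS*, 2022.

## Appendix: Joint confidence 1 − ρ

**Theorem 3.** *Put α = 1 − ln 2, and use the scales*

$$\lambda=\frac{4k}{(1-\alpha)\epsilon n},\qquad\mu=\frac{2k}{(1+\alpha)\epsilon n}.$$

*The algorithm is ε-differentially private. For 0 < ρ < 1 and γ, η as in (4) with log = log₂, its output is (γ, η)-useful with probability at least 1 − ρ.*

*Proof.* Condition (3) holds with equality, which gives privacy. Also,

$$\gamma/\lambda=2\ln(N/\rho),\qquad\eta/\mu=(1+\alpha)\ln(k/\rho).$$

Let p be the probability that soundness or completeness fails. By Theorem 2, p ≤ ρ/2, and precision fails with probability at most $\rho(\rho/k)^\alpha$. The first failure depends only on Z and the second only on W, so they are independent.

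If p ≤ cρ with 0 < c < 1, the success probability is therefore at least $(1-c\rho)(1-\rho(\rho/k)^\alpha)$. This is at least 1 − ρ provided that

$$(ck)^{-\alpha}\,h(c\rho)\le1-c,\qquad\text{where }h(x)=x^\alpha(1-x).\tag{5}$$

On [0, 1], the function h is largest at $x_0=\alpha/(1+\alpha)=0.2348\ldots$, where $h(x_0)=0.4905\ldots<\frac12$.

*Case k ≥ 2.* Take c = 1/2. Then ck ≥ 1, so (5) holds.

*Case k = 1.* Take $c=x_0$. Then (5) holds because $x_0^{-\alpha}h(x_0)=1-x_0$. It remains to show that $p\le x_0\rho$.

Completeness is vacuous here. Fix a most frequent pattern i. Soundness can fail only if $Z_j-Z_i\ge\gamma$ for some j ≠ i. By convolution, $(Z_j-Z_i)/\lambda$ has density $(1+|x|)e^{-|x|}/4$, so it exceeds t ≥ 0 with probability $(2+t)e^{-t}/4$. Taking t = 2 ln(N/ρ) gives

$$p\le\frac{N-1}{2N^2}\,\rho^2\Big(1+\ln\frac N\rho\Big)\le\frac{(N-1)(1+\ln N)}{2N^2}\,\rho,$$

since ρ(1 + ln(N/ρ)) is increasing on (0, 1].

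For N = 1, …, 5, the last coefficient is at most 0, 0.212, 0.234, 0.224 and 0.209, respectively. For N ≥ 6, it is at most (1 + ln N)/(2N) ≤ (1 + ln 6)/12 < 0.233. All these values are below $x_0$. ∎

**Proposition 4.** *Fix ε > 0 and 0 < ρ < 1. Let λ = bk/(εn) and μ = ak/(εn), where a, b > 0 are constants with 2/b + 1/a ≤ 1, as (3) requires. Take log = ln in (4). Then for some k, U, n and T, the output is (γ, η)-useful with probability less than 1 − ρ.*

*Proof.* Let the patterns be N = 2k single items, and let every record contain the same k of them. Take $n=\lfloor(8k/\epsilon)\ln(2k/\rho)\rfloor+1$. Then γ < 1 and $q_k=1$, so a sound output consists of exactly the k patterns of frequency 1.

*Case a ≥ 2.* Take k = 1. Precision holds with probability $1-\rho^{2/a}\le1-\rho$. Independently, soundness fails with positive probability. The success probability is therefore below 1 − ρ.

*Case a < 2.* Then b > 4. Let k → ∞. Each event $Z_j>\frac12$ or $Z_i<-\frac12$ has probability

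$$\tfrac12e^{-1/(2\lambda)}=k^{-4/b+o(1)}.$$

Since 4/b < 1, with probability tending to 1 some pattern of frequency 0 has noise above ½ and some pattern of frequency 1 has noise below −½. The first then outranks the second, so the output is unsound. ∎
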